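# Cover's Characterization under Bandit Feedback: Sharp Regret Tradeoffs on Every Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full information, the achievable regret tradeoffs in one-dimensional online linear optimization are described by a probabilistic inequality of Cover. Zhang and Ramdas recently realized its Gaussian limit up to a lower order additive error. We prove such a characterization under bandit feedback, in every dimension and on every compact action set. The losses are bounded affine functions chosen by an adaptive adversary. A pseudo-regret bound is achievable essentially if and only if it pays for the variation of every martingale in the convex hull of the actions, with variation measured by an optimal design problem. The error is $\varepsilon\sqrt T$ for horizons polynomial in the dimension and $1/\varepsilon$, up to a change in a boundary cutoff.

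Follow the Regularized Leader with the least squares estimator attains this characterization. We deduce that the usual mirror descent bound, optimized over regularizers, is tight within a factor of two on every action set. We also show that the Euclidean ball is asymptotically the hardest action set, and that a continuum of minimax rates occurs in the plane.

## 1 Introduction

Let $\mathcal A\subset\mathbb R^d$ be a compact set whose convex hull $K$ has nonempty interior. The bandit game on $\mathcal A$ lasts a known number $T$ of rounds. In round $t$:

- The adversary, knowing the past actions, chooses an affine function $f_t:K\to[-1,1]$.
- The algorithm draws an action $a_t\in\mathcal A$.
- The algorithm pays $f_t(a_t)$ and observes only this number.

Both players may randomize. Affine losses are linear losses on $\{1\}\times\mathcal A$. So this is the model of [BCK12] for action sets lying in a hyperplane that misses the origin, as in multi-armed bandits. The *pseudo-regret* against $u\in K$ is
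$$\mathrm{Reg}_T(u)=\mathbb E\sum_{t=1}^T\big[f_t(a_t)-f_t(u)\big].$$

An algorithm can favor some comparators at the expense of others. We describe such a tradeoff by a continuous convex function $\psi:K\to[0,M]$, and set
$$\mathcal R_T(\psi)=\inf_{\rm algorithm}\ \sup_{{\rm adversary},\,u\in K}\left[\frac{\mathrm{Reg}_T(u)}{\sqrt T}-\psi(u)\right].$$
The guarantee $\mathrm{Reg}_T\le\sqrt T\psi$ is achievable if $\mathcal R_T(\psi)<0$ and impossible if $\mathcal R_T(\psi)>0$.

**Example (Uniform regret).** Taking $\psi=0$ gives the minimax pseudo-regret $R_T=\sqrt T\,\mathcal R_T(0)$.

### 1.1 Motivation

For full information in one dimension, the answer is known.

**Theorem 1 ([Cov66, ZR26], restated).** *On $K=[-1,1]$, with linear losses and full information, the analogue of $\mathcal R_T(\psi)$ equals $\mathbb E\psi^*(B_1)+O(\log T/\sqrt T)$. Here $B$ is a Brownian motion and $\psi^*$ is the convex conjugate.*

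For $dX_s=\sigma_s\,dB_s$ we have $\mathbb E[X_1B_1]=\mathbb E\int_0^1\sigma_s\,ds$. The limit can therefore be written as
$$\mathbb E\psi^*(B_1)=\sup_X\ \mathbb E\left[\int_0^1|\sigma_s|\,ds-\psi(X_1)\right],\tag{1}$$
with the supremum over martingales in $[-1,1]$. Zhang and Ramdas name both higher dimensions and bandit feedback as open directions.

Under bandit feedback, even the order of $R_T$ on a given action set is poorly understood. The general bounds are $O(d\sqrt{T\log T})$ [BCK12] and, for particular sets, $\Omega(d\sqrt T)$ [DHK07]. Mirror descent is nearly optimal for general full-information problems [SST11], and [BCK12] point out the lack of a comparable picture for bandits. We show that (1) survives once $|\sigma|$ is replaced by the right local quantity.

### 1.2 Summary of Results

**Quantitative.** A *design at $x$* is a probability measure on $K$ with mean $x$. Let $\mathcal D(x)$ be the compact convex set of their covariance matrices. For interior $x$ and a $d\times d$ matrix $\sigma$, define
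$$\nu(x,\sigma)=\inf_{\Sigma\in\mathcal D(x),\ \Sigma\succ0}\|\Sigma^{-1/2}\sigma\|_{\rm nuc},$$
where the nuclear norm is the sum of the singular values. On $[-1,1]$ this is $|\sigma|/\sqrt{1-x^2}$.

Let $c$ be the centroid of $K$, and put $K_\gamma=(1-\gamma)K+\gamma c$. Define
$$\mathcal V_\gamma(\psi)=\sup_X\ \mathbb E\left[\int_0^1\nu(X_s,\sigma_s)\,ds-\psi(X_1)\right].\tag{2}$$
The supremum is over martingales $dX_s=\sigma_s\,dB_s$ that stay in $K_\gamma$, where $B$ is a $d$-dimensional Brownian motion. This definition involves no losses, feedback or algorithm. We abbreviate $\mathcal V_\gamma=\mathcal V_\gamma(0)$.

**Theorem 2 (Theorem 5, informal).** *For every action set, $\mathcal R_T(\psi)$ equals $\mathcal V_\gamma(\psi)$ up to an additive $\varepsilon$, at a cutoff $\gamma\approx T^{-1/2}$. The cutoffs in the upper and lower bounds differ by a factor polynomial in $d$, $M$, $\log T$ and $1/\varepsilon$.*

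We derive three consequences.

- *Universality of mirror descent.* The familiar product of a regularizer's range and the estimator's variance determines $R_T$ within a factor of two, with the same proviso on cutoffs (Section 4).
- *Exact constants.* For fixed $d\ge2$, the supremum of $R_T$ over all action sets is $(1+o(1))(d-1)\sqrt{\tfrac12T\ln T}$, and the ball attains it. On the hypercube, $R_T=(1+o(1))d\sqrt T$ (Appendix C).
- *Intermediate rates.* On subsets of the circle, $R_T$ is governed by metric entropy. The rates $\sqrt{T\ln\ln T}$ and $\sqrt{T(\ln T)^\alpha}$, for $0<\alpha\le1$, all occur (Appendix D).

**Methodological.** Zhang and Ramdas use Stein's method to build an algorithm. Here Stein identities build the adversary. It hides each increment of a martingale in the losses and charges the algorithm for the information it extracts. The algorithm comes from smoothing the value function of the same martingale problem.

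### 1.3 Organization

Section 2 gives the algorithm, Section 3 proves the characterization, and Section 4 applies it to mirror descent. Related work, standard facts and the remaining proofs are in the appendix.

**Notation.** We fix a $d$-self-concordant barrier $b$ for $K$ with $\min b=0$, and write $b(y|x)$ for its Bregman divergence. For a vector or matrix $v$, let $\|v\|_x^2=\operatorname{tr}(v^\top\nabla^2b(x)v)$. The oscillation $\operatorname{osc}F$ is $\sup F-\inf F$. All optimizers are selected measurably.

## 2 Algorithm

**Designs.** For $H\succ0$, put
$$\Gamma(x,H)=\min_{\Sigma\in\mathcal D(x),\ \Sigma\succ0}\operatorname{tr}(H^{-1}\Sigma^{-1}).$$
Let $\Sigma_x$ maximize the determinant over $\mathcal D(x)$. The two lemmas of this section are proved in Appendix E.

**Lemma 3.** *Let $x\in K_\gamma$ and $H\succ0$.*

*(a) $\nu(x,\sigma)^2\le\Gamma(x,H)\operatorname{tr}(\sigma^\top H\sigma)$, with equality for some $\sigma\ne0$. Hence*
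$$\sup_\sigma\left[\nu(x,\sigma)-\tfrac12\operatorname{tr}(\sigma^\top H\sigma)\right]=\tfrac12\Gamma(x,H).$$

*(b) $\Gamma(x,\nabla^2b(x))\le d^2$, so $\nu(x,\sigma)\le d\|\sigma\|_x$.*

*(c) If $\|y-x\|_x\le r<1$, then $y\in K_{(1-r)\gamma}$ and $\sqrt{1-r}\,\nu(y,\sigma)\le\nu(x,\sigma)\le\sqrt{1+r}\,\nu(y,\sigma)$.*

*(d) Each $a\in K$ has mass at least $\gamma/(d+1)$ in some design at $x$. Moreover, $(a-x)^\top\Sigma_x^{-1}(a-x)\le d(d+1)/\gamma$ and $\nabla^2b(x)^{-1}\preceq d^2\Sigma_x$.*

**Parameters.** Fix $\gamma\le1/8$ and $\Lambda\ge\max\{2,d,M,\ln(1/\gamma)\}$. The notation $O^*(\cdot)$ hides a fixed power of $\Lambda$. Take $\beta\le\Lambda^{-c_0}$ for a large absolute constant $c_0$, and set
$$\delta=\beta^3,\qquad m=\lceil\beta^{-34}\rceil,\qquad K'=K_{4\gamma}.$$
The hidden powers never depend on $\beta$ or $c_0$. Thus, for example, an $O^*(\beta^2)$ quantity is at most $\beta$.

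Let $Z\in\mathbb R^d$ have independent coordinates with density proportional to $(1-z^2/(2q+3))_+^q$, where $q=\lceil1/\beta\rceil$. Then $|Z|\le1/\beta$. By beta integrals, each coordinate has mean zero, variance one and Fisher information
$$J=1+\frac{3}{(q-1)(2q+3)}=1+O(\beta^2).$$

**A discrete martingale problem.** Define concave functions on $K_\gamma$ by $W_0=-\psi$ and
$$W_{k+1}=\operatorname{cav}\left(x\mapsto\max_\sigma\left[\frac{\nu(x,\sigma)}m+\mathbb EW_k\Big(x+\frac{\sigma Z}{\sqrt m}\Big)\right]\right).\tag{3}$$
Here $\operatorname{cav}$ is the least concave majorant. The maximum is over $\|\sigma\|_x\le\beta^{-2}$ such that the step stays in $K_\gamma$ almost surely. By induction these functions are upper semicontinuous, so the optima are attained.

Let $w_\gamma=\max W_m$. Unrolling (3) gives a martingale in $K_\gamma$, which we call the *optimal chain*. In each of $m$ stages, it makes a finite mean-preserving split to a point $y_k$ and then adds $\sigma_kZ_k/\sqrt m$, where $Z_k$ is a fresh copy of $Z$. Its endpoint $u$ satisfies
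$$w_\gamma=\mathbb E\left[\frac1m\sum_{k=1}^m\nu(y_k,\sigma_k)-\psi(u)\right].\tag{4}$$

**The potential.** Let $W(s,\cdot)$ interpolate $W(k/m,\cdot)=W_k$ linearly in $s$. Choose a finite set $\mathcal N\subset K'$ such that every $y\in K'$ has $\|y-z\|_z\le\delta$ for some $z\in\mathcal N$.

For $z\in\mathcal N$, let $\zeta_z=z+\frac1{2\sqrt d}\nabla^2b(z)^{-1/2}\xi$. The coordinates of $\xi$ are independent, with a fixed smooth density supported in $[-1,1]$. Thus $\|\zeta_z-z\|_z\le1/2$. Define
$$\overline W_z(s,y)=\mathbb E\,W\big(s,(1-\delta)y+\delta\zeta_z\big),$$
$$\varphi_z(s,y)=\overline W_z(s,y)-2\beta b(y)+\beta b(y|z)+\beta s,\qquad \varphi=\min_{z\in\mathcal N}\varphi_z.$$
Call $z$ *active* at $(s,y)$ if it attains this minimum.

**Lemma 4.**

*(a) $|W|=O^*(1)$, and $|\varphi-W|=O^*(\beta)$ on $[0,1]\times K'$. If $z$ is active at a point $(s,y)$ of this set, then $\|y-z\|_z\le1/8$.*

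*(b) $-\nabla^2\varphi_z\succeq\beta\nabla^2b$. For $j\le3$, the $j$-th spatial derivatives of $\overline W_z$ and $\partial_s\overline W_z$, measured in $\|\cdot\|_z$, are $O^*(\delta^{-j})$ and $O^*(\beta^{-2}\delta^{-j})$ respectively.*

*(c) If $\|y-z\|_z\le1/4$ and $ms\notin\mathbb Z$, then for every $\sigma$,*
$$\partial_s\varphi_z(s,y)\ge\nu(y,\sigma)+\tfrac12\operatorname{tr}\big(\sigma^\top\nabla^2\varphi_z(s,y)\sigma\big).\tag{5}$$

**Algorithm 1.** Set $\hat G_0=0$ and $s_t=(T-t+1)/T$. In round $t$:

1. Let $x_t$ maximize $\varphi(s_t,x)-\langle\hat G_{t-1},x\rangle/\sqrt T$ over $K'$.
2. Choose a convex combination $\tilde\varphi$ of the active $\varphi_z$ for which $x_t$ remains a maximizer. It exists by the first-order optimality condition. Put $H_t=-\nabla^2\tilde\varphi(s_t,x_t)$.
3. Mix a design attaining $\Gamma(x_t,H_t)$, with weight $1-\beta^2$, and a design attaining $\Sigma_{x_t}$, with weight $\beta^2$. Replace each point by a mixture of points of $\mathcal A$ with that mean, which only increases the covariance. Call the resulting covariance $\Sigma_t$.
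4. Draw $a_t$ from this design. Set $\hat g_t=\Sigma_t^{-1}(a_t-x_t)f_t(a_t)$ and $\hat G_t=\hat G_{t-1}+\hat g_t$.

This is Follow the Regularized Leader with a time-dependent regularizer. The vector $\hat g_t$ is the usual unbiased least squares estimate of $\nabla f_t$.

## 3 Analysis

**Theorem 5 (Main result).** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ and $\psi:K\to[0,M]$ be as in Section 1. Let $\varepsilon\in(0,1]$ and $\Lambda=2d(1+M)\ln(eT)/\varepsilon$. If $T\ge\Lambda^{2C}$, then*
$$\mathcal V_{\gamma_+}(\psi)-\varepsilon\ \le\ \mathcal R_T(\psi)\ \le\ \mathcal V_{\gamma_-}(\psi)+\varepsilon,\qquad \gamma_\pm=\frac{\Lambda^{\pm C}}{\sqrt T}.$$
*Algorithm 1 attains the upper bound.*

For a fixed action set, the difference between the cutoffs rarely matters.

**Corollary 6.** *For every fixed $\mathcal A$, the ratio $R_T/\sqrt T$ converges to $\sup_{\gamma>0}\mathcal V_\gamma$, which may be infinite. Moreover, $R_T=\sqrt T\,\mathcal V_{1/\sqrt T}+o(\sqrt T)$ along a set of horizons of logarithmic density one.*

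**Technical sketch.** We compare both $\mathcal R_T(\psi)$ and $\mathcal V_\gamma(\psi)$ with $w_\gamma$. The main difficulty is that the comparator must be fixed in advance, while the algorithm decides how fast and in which directions it learns about it. The next lemma shows that one prescribed martingale increment forces its full share of regret, however the algorithm explores.

**Lemma 7 (One increment).** *Suppose $x\in K_\gamma$, $\nu(x,\sigma)\le1$ and $\gamma\sqrt n\ge\beta^{-7}$. An adversary that privately knows $Z$ can ensure, against every algorithm,*
$$\mathbb E\sum_{t=1}^n\big[f_t(a_t)-f_t(x+\sigma Z)\big]\ge(1-O(\beta))\sqrt n\,\nu(x,\sigma).$$

*Proof.* We may assume $\sigma\neq0$.

**Step 1: a price for information.** Let $\Sigma_*$ minimize $\|(\Sigma+\beta\Sigma_x)^{-1/2}\sigma\|_{\rm nuc}$ over $\Sigma\in\mathcal D(x)$. With $S^+$ denoting the pseudoinverse, put
$$\bar\Sigma=\Sigma_*+\beta\Sigma_x,\quad S=(\sigma^\top\bar\Sigma^{-1}\sigma)^{1/2},\quad L=S^+\sigma^\top\bar\Sigma^{-1},\quad \tau=\operatorname{tr}S.$$
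Then $L\sigma=S$, and $L\bar\Sigma L^\top$ is the projection onto the range of $S$. Since $\bar\Sigma/(1+\beta)\in\mathcal D(x)$, we have $\nu(x,\sigma)/\sqrt{1+\beta}\le\tau\le\nu(x,\sigma)$. Lemma 3(d) gives $|L(a-x)|^2\le d(d+1)/(\beta\gamma)$ on $K$.

The kernel of $S$ is $\ker\sigma$ for every $\Sigma$, so the objective is differentiable. Its gradient at $\Sigma_*$ is $-\frac12L^\top SL$. Optimality gives, for all $\Sigma\in\mathcal D(x)$,
$$\operatorname{tr}(L^\top SL\,\Sigma)\le\operatorname{tr}(L^\top SL\,\Sigma_*)\le\tau.$$
So the concave majorant of $a\mapsto(a-x)^\top L^\top SL(a-x)$ on $K$ is at most $\tau$ at $x$. A supporting hyperplane there yields an affine function $h$ with
$$h(x)=1,\qquad (a-x)^\top L^\top SL(a-x)\le\tau h(a)\quad(a\in K).\tag{6}$$
By Lemma 3(d), $0\le h\le(d+1)/\gamma$ on $K$.

**Step 2: bounded noise.** Let $\eta$ have density proportional to $(1-\eta^2)^{\beta-1}$ on $(-1,1)$. Put $\kappa=1+1/(2\beta)$, so that $\mathbb E\,\kappa(1-\eta^2)=1$. For $|\mu|\le\beta^3$, define
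$$Y=\eta+\kappa(1-\eta^2)\mu.$$
The multiplier of $\mu$ is the normalized Stein kernel of $\eta$. Since $|\kappa\mu|\le\beta^2$, the map $\eta\mapsto Y$ is an increasing bijection of $(-1,1)$. Also $\mathbb EY=\mu$.

The density $p_\mu$ of $Y$ is a constant times $(1-\eta^2)^{\beta-1}/(1-2\kappa\mu\eta)$. Differentiating at fixed $Y$ gives
$$\partial_\mu\ln p_\mu(Y)=\kappa\left[\frac{2\beta\eta}{1-2\kappa\mu\eta}-\frac{2\kappa\mu(1-\eta^2)}{(1-2\kappa\mu\eta)^2}\right].$$
This score has mean zero and absolute value at most $1+O(\beta)$. Fix $\iota=1+O(\beta)$ bounding both its square and $J$.

**Step 3: the adversary.** Define deterministic sequences by
$$\frac1{j_t}=1-\frac{(1-\beta)(t-1)}n,\qquad \ell_t=\sqrt{j_{t+1}-j_t},\qquad \lambda_t=\frac\tau\iota\,\ell_t^2\sum_{r=t+1}^n\frac{\ell_r}{j_r^2}.$$
We have $\ell_t^2=j_tj_{t+1}(1-\beta)/n$ and $1\le j_t\le1/\beta$. Therefore
$$\frac{\ell_t}{j_t}\ge\sqrt{\frac{1-\beta}n},\qquad \ell_t\le\frac1{\beta\sqrt n},\qquad \lambda_t\le\frac1{\beta^3\sqrt n}.$$

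Let $\hat Z_t$ be the posterior mean of $Z$ given the actions and observations before round $t$. By Bayes' rule, it is a function of this history that does not depend on the algorithm. With independent copies $\eta_t$ of $\eta$, the adversary plays
$$f_t=\eta_t+\kappa(1-\eta_t^2)\mu_t,\qquad \mu_t(a)=\lambda_th(a)-\ell_t\langle Z-\hat Z_t,L(a-x)\rangle.$$
The bounds above give $|\mu_t|=O^*(\beta^{-3}/(\gamma\sqrt n))\le\beta^3$ on $K$. So these losses are admissible.

**Step 4: Stein's identity.** Put $e_t=\mathbb Eh(a_t)$. Given the history, $a_t$ is independent of $Z$. Using $L\sigma=S$, the expected regret in round $t$ is therefore
$$\lambda_t(e_t-1)+\ell_t\,\mathbb E(Z-\hat Z_t)^\top S(Z-\hat Z_t).\tag{7}$$

Let $\pi_t$ be the posterior density of $Z$ before round $t$, and let $\rho_t=\nabla\ln\pi_t(Z)$. Then
$$\rho_t=\rho_1-\sum_{r<t}\ell_rL(a_r-x)\,\partial_\mu\ln p_\mu(f_r(a_r))\big|_{\mu=\mu_r(a_r)}.$$
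Given $Z$, the summands are martingale differences. Hence (6) implies
$$\mathbb E\rho_t^\top S\rho_t\le\iota\tau i_t,\qquad i_t:=1+\sum_{r<t}\ell_r^2e_r.$$
The density $\pi_t$ is continuously differentiable and vanishes on the boundary of its support. Integration by parts gives $\mathbb E(Z-\hat Z_t)^\top S\rho_t=-\tau$. By Cauchy–Schwarz and the convexity of $1/i$,
$$\mathbb E(Z-\hat Z_t)^\top S(Z-\hat Z_t)\ge\frac\tau{\iota\, i_t}\ge\frac\tau\iota\left(\frac1{j_t}-\frac{i_t-j_t}{j_t^2}\right).$$

Now $i_t-j_t=\sum_{r<t}\ell_r^2(e_r-1)$. When (7) is summed over $t$, the choice of $\lambda_r$ cancels every term involving $e_r-1$. What remains is $(\tau/\iota)\sum_t\ell_t/j_t\ge(\tau/\iota)\sqrt{(1-\beta)n}$. ∎

*Proof of Theorem 5.* We prove four comparisons. By Lemma 4(a), the expected variation $\mathbb E\frac1m\sum_k\nu(y_k,\sigma_k)$ in (4) is $O^*(1)$. So losing an $O^*(\beta)$ fraction of it costs $O^*(\beta)$.

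**Step 1: $w_\gamma\le\mathcal R_T(\psi)+O^*(\beta)$ if $\gamma\sqrt T\ge\beta^{-25}$.**

Draw the whole optimal chain before play. Use $m$ phases of $n=\lfloor T/m\rfloor$ rounds, with zero loss in any remaining rounds. Before phase $k$, reveal the chain up to $y_k$; this only helps the algorithm. Then apply Lemma 7 with $y_k$, $\sigma_k/\sqrt m$ and $Z_k$. Its hypotheses follow from Lemma 3(b) and the choice of $m$.

Given $Z_k$ and everything earlier, the rest of the chain is independent of the play in phase $k$. Its endpoint $u$ has conditional mean $y_k+\sigma_kZ_k/\sqrt m$. Since the losses are affine, the total expected regret against $u$ is at least
$$(1-O(\beta))\sqrt T\ \mathbb E\,\frac1m\sum_k\nu(y_k,\sigma_k).$$
Each realization of the chain specifies a fixed comparator and an admissible adversary. Averaging and (4) give the claim.

**Step 2: $\mathcal V_{4\gamma}(\psi)\le w_\gamma+O^*(\beta)$.**

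Let $X$ be a martingale in $K'$ as in (2). Set $\theta_0=0$. Given $\theta_i$, choose $z_i$ active at $(1-\theta_i,X_{\theta_i})$. Let $\theta_{i+1}$ be the next time that $\|X_s-z_i\|_{z_i}=1/4$, capped at $1$.

By Itô's formula and (5), $\varphi_{z_i}(1-s,X_s)+\int_{\theta_i}^s\nu(X_r,\sigma_r)\,dr$ is a local supermartingale on this interval. It is bounded below, and $\varphi\le\varphi_{z_i}$. Thus
$$\mathbb E\left[\varphi(1-\theta_{i+1},X_{\theta_{i+1}})+\int_{\theta_i}^{\theta_{i+1}}\nu(X_s,\sigma_s)\,ds\right]\le\mathbb E\varphi(1-\theta_i,X_{\theta_i}).$$
By Lemma 4(a), each switch requires $X$ to travel a fixed positive distance. So almost surely $\theta_i=1$ for large $i$. Sum over $i$ and use $|\varphi-W|=O^*(\beta)$.

**Step 3: $w_\gamma\le\mathcal V_\gamma(\psi)+O^*(\beta)$.**

By fact (F3) of Appendix B, $Z$ can be realized as a function of $B_1$ with $\mathbb E|Z-B_1|^2\le d(J-1)$. Write $Z=\int_0^1Q_r\,dB_r$. The Itô isometry gives $\mathbb E\int_0^1\|Q_r-I\|_F^2\,dr=O^*(\beta^2)$.

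Use this representation to perform the $k$-th step of the optimal chain in time $1/m$, with diffusion matrix $\sigma_kQ_r$. The path stays in $K_\gamma$ and within $\|\cdot\|_{y_k}$-distance $\beta$ of $y_k$. By Lemma 3(c), along this path
$$\nu(X,\sigma_kQ_r)\ge(1-\beta)(1-\|Q_r-I\|_F)\,\nu(y_k,\sigma_k).$$
By martingale representation, each split can be performed inside $K_\gamma$ in arbitrarily short time, with nonnegative variation. Rescaling the total time to $1$ changes the variation by a factor arbitrarily close to $1$. The claim follows from (4).

**Step 4: $\mathcal R_T(\psi)\le w_\gamma+O^*(\beta)+8\gamma\sqrt T+4\gamma M$ if $\gamma T\ge\beta^{-40}$.**

Let $\Phi_t$ be the maximum in line 1 of Algorithm 1, for $t\le T+1$. Fix a round, and write $x=x_t$, $H=H_t$, $\Gamma=\Gamma(x,H)$ and $v=\hat g_t/\sqrt T$. Lemmas 3(b) and 4(b) give $\Gamma\le d^2/\beta$. Since $\Sigma_t\succeq\beta^2\Sigma_x$, Lemma 3(d) and the choice of design give
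$$v^\top\nabla^2b(x)^{-1}v=O^*\Big(\frac{\beta^{-4}}{\gamma T}\Big)=O^*(\beta^{36}),\qquad \mathbb E_t\,v^\top H^{-1}v\le\frac\Gamma{(1-\beta^2)T}.\tag{8}$$
Here $\mathbb E_t$ conditions on the past and on $f_t$.

For active $z$, the norms $\|\cdot\|_z$ and $\|\cdot\|_x$ are comparable. By Lemma 4(b), for $s\in[s_{t+1},s_t]$ and $\|y-x\|_x\le\beta^{13}$, the matrix $-\nabla^2\tilde\varphi(s,y)$ differs from $H$ by at most $O^*(\beta^4)\nabla^2b(x)$. Since $H\succeq\beta\nabla^2b(x)$,
$$(1-\beta^2)H\preceq-\nabla^2\tilde\varphi(s,y)\preceq(1+\beta^2)H.\tag{9}$$

Put $\chi(y)=T[\tilde\varphi(s_t,y)-\tilde\varphi(s_{t+1},y)]$. By Lemma 4(b), $\chi$ is $A$-Lipschitz in $\|\cdot\|_x$ with $A=O^*(\beta^{-5})$. Inequality (5) is preserved by convex combinations. Together with Lemma 3(a) and (9), it gives $\chi(x)\ge\Gamma/(2+2\beta^2)$.

Let $\Delta(y)$ be the Bregman divergence of $-\tilde\varphi(s_t,\cdot)$ based at $x$. Using $\varphi\le\tilde\varphi$ and the optimality of $x$,
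$$\Phi_{t+1}-\Phi_t+\langle v,x\rangle\le-\frac{\chi(x)}T+\max_{y\in K'}\left\{\langle v,x-y\rangle+\frac AT\|y-x\|_x-\Delta(y)\right\}.$$
The expression in braces vanishes at $x$ and is concave along rays from $x$. By (8) and (9), it is negative when $\|y-x\|_x=\beta^{13}$. Its maximum is therefore attained where (9) applies, and is at most
$$\frac1{2(1-\beta^2)}\left(\sqrt{v^\top H^{-1}v}+\frac A{T\sqrt\beta}\right)^2.$$
By (8), the conditional expectation of this bound is at most $(\Gamma/2+O^*(\beta))/T$. Hence
$$\mathbb E_t\big[\Phi_{t+1}-\Phi_t+\langle v,x\rangle\big]\le O^*(\beta)/T.$$

Sum over $t$. We have $\Phi_1\le w_\gamma+O^*(\beta)$, and for every $u'\in K'$,
$$\Phi_{T+1}\ge-\psi(u')-\langle\hat G_T,u'\rangle/\sqrt T-O^*(\beta).$$
Since $\mathbb E_t\hat g_t=\nabla f_t$ and $\mathbb E_ta_t=x_t$, it follows that $\mathrm{Reg}_T(u')/\sqrt T\le\psi(u')+w_\gamma+O^*(\beta)$.

For $u\in K$, take $u'=(1-4\gamma)u+4\gamma c$. Then $|f_t(u)-f_t(u')|\le8\gamma$ and $\psi(u')\le\psi(u)+4\gamma M$. This proves the claim.

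**Step 5: conclusion.**

Take $\beta=\Lambda^{-c_0}$. Steps 1 and 2 with $\gamma=\beta^{-25}/\sqrt T$ give the lower bound. Steps 3 and 4 with $\gamma=\beta/\sqrt T$ give the upper bound. All requirements on $\gamma$ hold once $T\ge\beta^{-82}$, and the total error is at most $1/\Lambda\le\varepsilon$. Since $\mathcal V_\gamma(\psi)$ is nonincreasing in $\gamma$, the theorem holds with $C=41c_0$. ∎

## 4 Application: Universality of Mirror Descent

Consider mirror descent with regularizer $F$, learning rate $\eta$, the least squares estimator and the best design. Its usual second-order regret estimate is
$$\frac{\operatorname{osc}F}\eta+\frac{\eta T}2\sup_x\Gamma(x,\nabla^2F(x)).$$
On $K_\gamma$, optimizing over $\eta$ and $F$ gives $\sqrt{2\Theta_\gamma T}$, where
$$\Theta_\gamma=\inf_F\ \Big(\operatorname{osc}_{K_\gamma}F\Big)\cdot\sup_{x\in K_\gamma}\Gamma(x,\nabla^2F(x)).$$
The infimum is over $F$ that are $C^2$ near $K_\gamma$ with positive definite Hessian. No algorithm can improve on this estimate by more than a factor of two, apart from the cutoff and the additive error.

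**Theorem 8.** *For $\gamma\le1/8$, we have $\sqrt{\Theta_{5\gamma}/2}\le\mathcal V_\gamma\le\sqrt{2\Theta_\gamma}$. Consequently, in the setting of Theorem 5 with a larger constant $C$,*
$$\tfrac12\sqrt{2\Theta_{\gamma_+}T}-\varepsilon\sqrt T\ \le\ R_T\ \le\ \sqrt{2\Theta_{\gamma_-}T}+\varepsilon\sqrt T.$$

*Proof.* For a martingale in $K_\gamma$ on any time interval, Itô's formula gives $\mathbb E\int\operatorname{tr}(\sigma_s^\top\nabla^2F(X_s)\sigma_s)\,ds\le2\operatorname{osc}F$. By Lemma 3(a),
$$\mathbb E\int\nu(X_s,\sigma_s)^2\,ds\le2\Theta_\gamma.\tag{10}$$
Cauchy–Schwarz gives $\mathcal V_\gamma\le\sqrt{2\Theta_\gamma}$.

Conversely, take $\psi=0$, so that $0\le W\le w_\gamma$. By Lemma 4(a) and Step 3 above, the oscillation $\omega$ of $\varphi$ on $[0,1]\times K'$ is at most $\mathcal V_\gamma+O^*(\beta)$. Put $F=-\int_0^1\varphi(s,\cdot)\,ds$. Then $F-\beta b$ is convex and $\operatorname{osc}F\le\omega$.

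At every point, an active $\varphi_z$ touches $\varphi$ from above. So $\varphi$ satisfies (5) almost everywhere. It is Lipschitz in $s$, and the singular part of its spatial Hessian is negative semidefinite. Integrating in $s$ gives, in the sense of distributions,
$$\tfrac12\operatorname{tr}(\sigma^\top\nabla^2F\,\sigma)\ge\nu(\cdot,\sigma)-\omega\qquad\text{for every }\sigma.$$
Mollify $F$ at a small enough radius. By Lemma 3(c), the inequality then holds pointwise on $K_{5\gamma}$, with $(1-\beta)\nu$ in place of $\nu$. Lemma 3(a) gives $\Gamma(x,\nabla^2F(x))\le2\omega/(1-\beta)^2$. Letting $\beta\to0$ yields $\Theta_{5\gamma}\le2\mathcal V_\gamma^2$. ∎

## 5 Conclusion

One martingale problem describes the achievable bandit tradeoffs on all compact action sets, to within an arbitrarily small multiple of $\sqrt T$. Regularization and least squares estimation suffice to attain them.

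Four limitations remain.

- The lower bound uses an adaptive adversary, and the oblivious value may be smaller.
- It places noise in the constant term of the loss, so it does not cover purely linear losses on sets such as the centered ball.
- The two cutoffs differ, so we do not claim an asymptotic equality at every horizon for every set.
- The potential requires a $d$-dimensional dynamic program. We make no claim of computational efficiency.

# Appendix

**Organization.** Appendix A covers related work and Appendix B lists the facts we cite. Appendices C and D contain further applications. Appendix E contains the omitted proofs.

## A Related Works

**Adversarial linear bandits.** Least squares estimation, barrier regularization and exploration by optimal designs come from [DHK07, AHR08, BCK12]. Shamir [Sha15] shows how sensitive the regret is to the domain, and uses a constant coordinate to carry noise. Recent work treats $m$-sets [BCC26], the ball [May26] and oracle-efficient algorithms [Wei26]. A lower bound of order $d\sqrt{T\log T}$ is known for action sets that change over time [LWZ19]. Ours is fixed.

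**General characterizations.** The closest results are [SST11] for full information and [LG21, FRSS22] for partial feedback. Lattimore and György convert an information ratio bound for a given potential into an algorithm with optimized estimators. Foster et al. treat much more general games, with a gap that includes the logarithm of the number of actions. Theorem 5 has no multiplicative gap and uses the standard estimator.

**Origins of the techniques.** Martingales of maximal variation arose in repeated games with incomplete information [MZ77, DM10, Gen13]. In Lemma 7, the linear decay of posterior variance follows Kyle [Kyl85], and Step 4 is a van Trees argument [GL95]. Inequality (6) is an optimality condition of Kiefer–Wolfowitz type. Lemma 4 combines Krylov's mollification method, as used in [Kry18], with gluing in the style of Richberg. Appendix D uses Eldan's stochastic localization process.

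## B Preliminaries

**(F1)** For every $a\in K$, we have $c-(a-c)/d\in K$ (Minkowski–Radon).

**(F2)** Every convex body in $\mathbb R^d$ has a $d$-self-concordant barrier [NN94, LY21]. With $r=\|y-x\|_x$, it has these properties.

- If $r<1$, then $y\in\operatorname{int}K$ and $(1-r)^2\nabla^2b(x)\preceq\nabla^2b(y)\preceq(1-r)^{-2}\nabla^2b(x)$.
- $b(y|x)\ge r-\ln(1+r)$, and $b(y|x)\le r^2$ when $r\le1/2$.
- $\nabla b\nabla b^\top\preceq d\nabla^2b$, that is, $e^{-b/d}$ is concave.

The last property and (F1) give $e^{-b/d}\ge\gamma/(d+1)$ on $K_\gamma$.

**(F3)** Let a real random variable have mean zero, variance one and Fisher information $J$. Its monotone coupling with a standard normal has mean squared error at most $J-1$. This combines Talagrand's transport inequality with Gross's logarithmic Sobolev inequality.

**(F4)** Let $U$ be a bounded random vector, observed through $tU+B_t$ with $B$ independent of $U$. Its posterior mean $X_t$ and covariance $C_t$ satisfy $dX_t=C_t\,d\tilde B_t$ for a Brownian motion $\tilde B$. Moreover, $\mathbb E\int_0^t\operatorname{tr}C_s\,ds=2I(U;tU+B_t)$, where $I$ is mutual information [Dun70].

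**(F5)** For $\gamma<1/2$, there is a polytope $P$ with $K_\gamma\subset P\subset K$ and at most $e^{O(d)}\gamma^{-(d-1)/2}$ vertices [NNR17].

## C Application: Exact Constants

**Lemma 9.** *Let $d\ge2$. Suppose $K_\gamma\subset\operatorname{int}P$ for a polytope $P\subset K$ with $N$ vertices. Then $\Theta_\gamma\le d\ln N$. Moreover, for every $\alpha\in(0,1)$,*
$$\Theta_\gamma\le\Big(\frac{d-1}{1-\alpha}+\alpha\Big)\Big(\ln N+\frac{4d^3}{\alpha^2}\Big).$$

*Proof.* Let $F_1$ be the conjugate of $\theta\mapsto\ln\sum_pe^{\langle\theta,p\rangle}$, with the sum over the vertices. Then $\operatorname{osc}F_1\le\ln N$. Also $\nabla^2F_1(x)=C_x^{-1}$, where $C_x\in\mathcal D(x)$ is the covariance of the Gibbs measure with mean $x$. This proves the first bound.

Let $F_2=-e^{-b/(2d)}$. By (F2), $\operatorname{osc}F_2\le1$ and $\nabla^2F_2\succeq\frac1{4d}e^{-b/(2d)}\nabla^2b$. Write $x=(1-r)a+rc$ with $a\in\partial K$, and put $w=\sqrt{r/d}\,(a-c)$. Splitting the mass at $c$ between $a$ and $c-(a-c)/d$ gives a design at $x$ with covariance at least $ww^\top$. Since $a$ is on the boundary, $r\|a-c\|_x\ge1$. Hence
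$$w^\top\nabla^2F_2(x)w\ge\frac1{4d}\sqrt{\frac r{d+1}}\cdot\frac1{rd}\ge\frac1{4d^3}.$$

Take $F=F_1+4d^3\alpha^{-2}F_2$, with Hessian $H$ at $x$. Mix the two designs to obtain $\Sigma\succeq(1-\alpha)C_x+\alpha ww^\top$. Every eigenvalue of $H^{1/2}\Sigma H^{1/2}$ is at least $1-\alpha$, and the largest is at least $1/\alpha$. Summing their reciprocals proves the second bound. ∎

**Corollary 10.** *Fix $d\ge2$. Then $\sup_{\mathcal A}R_T=(1+o(1))(d-1)\sqrt{\frac12T\ln T}$, and the Euclidean ball attains this asymptotic value.*

*Proof.* By (F5), Lemma 9 and Theorem 8, we have $\mathcal V_\gamma\le(1+o(1))(d-1)\sqrt{\ln(1/\gamma)}$ as $\gamma\to0$, uniformly in $K$.

On the unit ball, let $\Pi_x$ be the projection onto $x^\perp$. Start from $|X_0|^2=1/2$ and let
$$dX_s=\theta\sqrt{1-|X_s|^2}\ \Pi_{X_s}dB_s,\qquad \theta^2=\frac{\ln(1/(4\gamma))}{d-1}.$$
By Itô's formula, $1-|X_s|^2=\frac12(4\gamma)^s$, so $X$ stays in $K_\gamma$.

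Every $\Sigma\in\mathcal D(x)$ has trace at most $1-|x|^2$. If $\Sigma'$ is its compression to $x^\perp$, then
$$\|\Sigma^{-1/2}\Pi_x\|_{\rm nuc}\ge\operatorname{tr}\big((\Sigma')^{-1/2}\big)\ge\frac{(d-1)^{3/2}}{\sqrt{1-|x|^2}}.$$
Thus $\mathcal V_\gamma\ge(d-1)\sqrt{\ln(1/(4\gamma))}$. Apply Theorem 5, noting that $\ln(1/\gamma_\pm)\sim\frac12\ln T$. ∎

**Corollary 11.** *For fixed $d\ge1$ and $\mathcal A=\{-1,1\}^d$, we have $R_T=(1+o(1))d\sqrt T$.*

*Proof.* Let $\sigma_i$ be the rows of $\sigma$. The product design gives $\nu(x,\sigma)\le\sum_i|\sigma_i|/\sqrt{1-x_i^2}$. For positive diagonal $\sigma$, equality holds by (11) below, because $\Sigma_{ii}\le1-x_i^2$.

Put $V(s,x)=\sqrt{1-s}\sum_i\sqrt{1-x_i^2}$. The drift of $V(s,X_s)+\int_0^s\nu$ is at most
$$-\frac12\sum_i\frac{\sqrt{1-s}}{(1-X_i^2)^{3/2}}\left(|\sigma_i|-\frac{1-X_i^2}{\sqrt{1-s}}\right)^2.$$
Hence $\mathcal V_\gamma\le d$.

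The drift vanishes for $dX_i=(1-X_i^2)(1-s)^{-1/2}dB_i$ with $X_0=0$. This process stays in the open cube for $s<1$. Stop it at time $s_0<1$ or on reaching $\partial K_\gamma$. Letting $\gamma\to0$ gives $\sup_\gamma\mathcal V_\gamma\ge d-d\sqrt{1-s_0}$. Let $s_0\to1$ and apply Corollary 6. ∎

## D Application: Intermediate Rates

**Theorem 12.** *Let $\mathcal A$ be a closed subset of the unit circle with at least three points. Let $N(r)$ be the largest size of an $r$-separated subset. As $\gamma\to0$,*
$$\tfrac13\ln N(\sqrt\gamma)-O(1)\le\Theta_\gamma\le2\ln N(\sqrt\gamma)+O(1).$$
*Thus $R_T=O(\sqrt T)$ if and only if $\mathcal A$ is finite. If $\mathcal A$ is infinite and $\ln N(r^2)=O(\ln N(r))$, then $R_T\asymp\sqrt{T\ln N(1/T)}$.*

*Proof.* For the upper bound, suppose $K$ contains the disc of radius $\rho$ about $c$. Cover the circle by consecutive closed arcs of length $\frac12\sqrt{\rho\gamma}$. In each arc that meets $\mathcal A$, keep the first and last points of $\mathcal A$. Their convex hull $P$ has $O(N(\sqrt\gamma))$ vertices and is within Hausdorff distance $\rho\gamma/4$ of $K$. So $K_\gamma\subset\operatorname{int}P$, and Lemma 9 applies.

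For the lower bound, let $U$ be uniform on a largest $\sqrt\gamma$-separated subset. Take $X_t$ and $C_t$ from (F4), and put $X'_t=(1-\gamma)X_t+\gamma c$. The covariance of every design at $X'_t$ has trace at most $1-|X_t'|^2\le\operatorname{tr}C_t+4\gamma$. Therefore
$$\nu\big(X'_t,(1-\gamma)C_t\big)^2\ge\frac{(1-\gamma)^2\|C_t\|_F^2}{\operatorname{tr}C_t+4\gamma}\ge\frac{(1-\gamma)^2}2\,(\operatorname{tr}C_t-4\gamma).$$
Integrate up to time $1/\gamma$. With $G$ a standard normal vector, (10) and (F4) give
$$2\Theta_\gamma\ge(1-\gamma)^2\big[I(U;U+\sqrt\gamma G)-2\big].$$
By separation, the density of $U+\sqrt\gamma G$ is $O(1/(\gamma N(\sqrt\gamma)))$. So the mutual information is at least $\ln N(\sqrt\gamma)-O(1)$.

The statements about $R_T$ follow from Theorem 8. ∎

For example, the angles $\{0\}\cup\{2^{-k}:k\ge1\}$ give $R_T\asymp\sqrt{T\ln\ln T}$. For $0<\alpha\le1$, the angles $\sum_{k\ge1}\epsilon_k2^{-\lceil k^{1/\alpha}\rceil}$ with $\epsilon_k\in\{0,1\}$ give $R_T\asymp\sqrt{T(\ln T)^\alpha}$.

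## E Omitted Proofs

*Proof of Lemma 3.* (a) The inequality follows from $\|\Sigma^{-1/2}\sigma\|_{\rm nuc}\le\|\Sigma^{-1/2}H^{-1/2}\|_F\|H^{1/2}\sigma\|_F$.

For equality, change coordinates so that the minimizer defining $\Gamma$ is $I$ and $H^{-1}=\operatorname{diag}(h_i)$. Optimality gives $\sum_ih_i\Sigma_{ii}\le\sum_ih_i=\Gamma$ for every $\Sigma\in\mathcal D(x)$. For $\sigma=\operatorname{diag}(h_i)$, convexity of $t^{-1/2}$ gives
$$\|\Sigma^{-1/2}\sigma\|_{\rm nuc}=\operatorname{tr}\big((\sigma^{-1}\Sigma\sigma^{-1})^{-1/2}\big)\ge\sum_ih_i\Sigma_{ii}^{-1/2}.\tag{11}$$
By Jensen's inequality the right side is at least $\Gamma$. Also $\operatorname{tr}(\sigma^\top H\sigma)=\Gamma$, so equality holds.

(b) The uniform measure on the ellipsoid $\{y:\|y-x\|_x=1\}$, taken in coordinates where it is a sphere, is a design with covariance $\nabla^2b(x)^{-1}/d$.

(c) The points $p_\pm=x\pm(y-x)/r$ lie in $K$. We have $y=(1-r)x+rp_+$ and $x=(y+rp_-)/(1+r)$. The first identity gives $y\in K_{(1-r)\gamma}$. Mixing a design at $x$ with an atom at $p_+$ gives a design at $y$ with at least $1-r$ times the covariance. Likewise, a design at $y$ gives one at $x$ with at least $1/(1+r)$ times the covariance.

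(d) Some design at $x$ has mass $\gamma$ at $c$. By (F1), this mass can be split to put $\gamma/(d+1)$ at $a$. Maximality of the determinant gives $\operatorname{tr}(\Sigma_x^{-1}\Sigma)\le d$ on $\mathcal D(x)$. Apply this to the design just built and to the design in (b). ∎

*Proof of Lemma 4.* Taking $\sigma=0$ in (3) gives $W_{k+1}\ge W_k$. Jensen's inequality and Lemma 3(b) give $W_{k+1}\le W_k+d\beta^{-2}/m$. Thus
$$0\le\partial_sW\le d\beta^{-2}.\tag{12}$$
Admissible steps have local norm at most $1$, so (F2) gives $\mathbb Eb(x+\sigma Z/\sqrt m)\ge b(x)+\|\sigma\|_x^2/(4m)$. Since $dr-r^2/4\le d^2$ for all $r$, induction yields
$$-M\le W_k\le\max_{K_\gamma}b-b+d^2k/m.$$
Hence $|W|=O^*(1)$. Write $\Omega=\operatorname{osc}W$.

(a) Concavity gives $\overline W_z\ge W-\delta\Omega$ for every $z$. Given $y\in K'$, choose $z_0\in\mathcal N$ with $\|y-z_0\|_{z_0}\le\delta$, and put $y'=(1-\delta)y+\delta\zeta_{z_0}$. Then
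$$(1+\delta)y=y'+\delta(2y-\zeta_{z_0}),$$
and $2y-\zeta_{z_0}\in K_\gamma$ by Lemma 3(c). Concavity now gives $\overline W_{z_0}(s,y)\le W(s,y)+\delta\Omega$. Together with $b=O^*(1)$ and $b(y|z_0)\le\delta^2$, this proves $|\varphi-W|=O^*(\beta)$.

If $z$ is active, comparison with $z_0$ gives $b(y|z)\le2\delta\Omega/\beta+\delta^2=O^*(\beta^2)$. By (F2), $\|y-z\|_z\le1/8$.

(b) The function $\overline W_z$ is concave in $y$, and $\nabla^2\varphi_z=\nabla^2\overline W_z-\beta\nabla^2b$. For the derivative bounds, differentiate the density of $\zeta_z$ in the convolution. In the local norm, its derivatives of order at most three have $L^1$ norm polynomial in $d$. Each spatial derivative of $\overline W_z$ also contributes a factor of at most $\delta^{-1}$. Now use $|W|=O^*(1)$ and (12).

(c) If $\|\sigma\|_y\ge2d/\beta$, the right side of (5) is at most $d\|\sigma\|_y-\frac\beta2\|\sigma\|_y^2\le0$. The left side is positive by (12).

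Otherwise, let $k/m<s<(k+1)/m$ and $y'=(1-\delta)y+\delta\zeta_z$. Then $y'\in K_{2\gamma}$ and $\|y'-y\|_y\le\delta$. So $(1-\delta)\sigma$ is admissible at $y'$ in (3). Apply (3) there, average over $\zeta_z$, and use Lemma 3(c):
$$\overline W_z\Big(\frac{k+1}m,y\Big)\ge\frac{(1-2\delta)\,\nu(y,\sigma)}m+\mathbb E\,\overline W_z\Big(\frac km,\,y+\frac{\sigma Z}{\sqrt m}\Big).$$
Expand the last term to second order, subtract $\overline W_z(k/m,y)$ and multiply by $m$. This gives (5) for $\overline W_z$, up to three errors:

- The factor $1-2\delta$ costs $O^*(\delta/\beta)$.
- The Taylor remainder costs $O^*(\delta^{-3}\beta^{-6}m^{-1/2})$.
- Moving the Hessian from time $k/m$ to time $s$ costs $O^*(\beta^{-4}\delta^{-2}/m)$.

Each error is $O^*(\beta^2)$, so their sum is at most $\beta$. Since $\partial_s\varphi_z=\partial_s\overline W_z+\beta$ and $\nabla^2\varphi_z\preceq\nabla^2\overline W_z$, inequality (5) follows. ∎

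*Proof of Corollary 6.* For fixed $\varepsilon$, both cutoffs in Theorem 5 tend to zero. This gives the limit.

For the second claim, put $g(\lambda)=\mathcal V_{e^{-\lambda/2}}$. This function is nondecreasing, and Theorem 8 with $F=b$ gives $g(\lambda)=O(\sqrt\lambda)$. Take $\varepsilon=1/\ln T$. For $\lambda=\ln T\in[L/2,L]$, Theorem 5 gives
$$\big|R_T/\sqrt T-g(\lambda)\big|\le g(\lambda+r)-g(\lambda-r)+2/L,\qquad r=O(\ln L).$$
The integral of the right side over $\lambda\in[L/2,L]$ is $O(\sqrt L\ln L)$. By Markov's inequality, the error exceeds $L^{-1/4}$ only on a set of measure $o(L)$. Taking the union over dyadic $L$ proves the claim. ∎
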